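# The Minimax Efficiency of Incomplete Block Designs without Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete block designs compare $T$ treatments while giving only $t$ of them to each block. Yates's efficiency factor and Kiefer's optimality theorem describe the cost of doing so when treatment effects are the same in all blocks. We remove this assumption in the finite-population design-based framework, measuring risk by the largest mean squared error over normalized contrasts. Suppose the between-block covariance of the effects and the within-block variances are bounded, and treatments are applied to equal-sized cells within each block. As the number of blocks grows, no estimator and no adaptive design with $t$ cells per block on average has efficiency above $T(t-1-d)/\{t(T-1-d)\}$, where $d$ is an effective rank of the block-by-treatment interaction. A determinantal design attains this value if blocks have room for any number of treatments. Requiring exactly $t$ treatments in every block costs at most the equivalent of one treatment per block, whereas balanced designs can lose an unbounded factor. Finally, for fixed $t$ and under fourth-moment and nondegeneracy conditions, a two-stage experiment attains these risks without knowing the covariance and gives asymptotically valid confidence intervals. It needs only that the number of blocks grow faster than $T\log T$.

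## 1 Introduction

A researcher planning a multisite trial with many interventions must decide how many of them each site will run, and which ones. The same decisions arise when survey respondents serve as blocks and can evaluate only a few scenarios each. An incomplete block design (IBD) keeps the burden on each block low, at some cost in precision.

Under the additive linear model this cost is well understood. A balanced incomplete block design (BIBD) with $t$ out of $T$ treatments per block has efficiency $T(t-1)/\{t(T-1)\}$ relative to complete blocks (Yates, 1936), and no other arrangement with that block size does better (Kiefer, 1958, 1975). Wu (1981) and Hooper (1989) give minimax arguments for randomizing such designs. In the social sciences, however, effects are expected to vary across sites.

Koo and Pashley (2024) developed design-based inference for IBDs with arbitrary potential outcomes. For a given design and a fixed number of treatments, they obtain exact variances, a central limit theorem and conservative variance estimators. They also find that neither the unadjusted estimator nor the classical block-adjusted estimator is always the more precise. Both variances grow without bound as the block-by-treatment interaction grows. This leaves open whether the loss is inherent in incomplete blocking or comes from the choice of design and estimator.

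This paper answers that question for the least precisely estimated contrast.

1. We prove a finite-sample lower bound for all estimators and all adaptive designs built from equal-sized cells (Theorem 4.1). Its limit is Yates's formula, with an effective rank of the interaction subtracted from both $t-1$ and $T-1$.
2. We attain the limit by choosing treatment subsets with probability proportional to a determinant (Corollary 4.1). Exact attainment lets the number of treatments vary across blocks with mean $t$. With exactly $t$ per block, the loss is at most one treatment's worth.
3. We show that the interaction need not be known. For fixed $t$ and under Assumption 1, one two-stage procedure attains these risks once the number of blocks grows faster than $T\log T$ (Theorems 5.1 and 5.2). Near this threshold, with $T$ large, most pairs of treatments never share a block.

For example, an interaction of rank $r$ and of any magnitude can be kept from inflating the variance without bound if and only if $t\ge r+2$.

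Several lines of work are related. Aronow and Lopatto (2026) and Sudijono et al. (2026) study design-based minimax estimation of a single finite-population quantity, and Kandiros et al. (2026) treat network experiments. Generalized least squares over partially observed vectors appears in Chipperfield and Steel (2009) and Schaden and Ullmann (2020). Berrett (2024) gives semiparametric efficiency bounds for prescribed observation patterns. Determinantal distributions (Kulesza and Taskar, 2012) have been used to select survey units (Loonis and Mary, 2019) and regression design points (Dereziński et al., 2019).

Three of our tools are borrowed. The determinant identity in Lemma A.1 is a version for contrasts of formulas found by Rodomanov and Kropotov (2020) and Mutný et al. (2020) in the analysis of coordinate descent. Bounding a trace of the information over all possible measurements follows the approach of Gill and Massar (2000) in quantum estimation. Our pilot screens every row of a matrix cheaply and measures only a few rows in full, as in Krishnamurthy and Singh (2013).

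## 2 Setup and design

### 2.1 Potential outcomes and estimands

There are $K$ blocks and $T$ treatments, and $t$ is an integer with $2\le t<T$. Block $k$ has $n_k$ units. Unit $i$ has a fixed vector of potential outcomes $Y_i\in\mathbb R^T$, with no interference. Let $\bar Y_k$ be the mean of these vectors in block $k$, and let $\bar Y=K^{-1}\sum_k\bar Y_k$.

Write $\mathcal C=\{g:\mathbf 1^\top g=0\}$ for the space of contrasts. The estimands are $\tau(g)=g^\top\bar Y$ for $g\in\mathcal C$. Other block weights $w_k$ are covered by applying the results to the outcomes multiplied by $Kw_k$.

Treatments are applied to *cells* of $m_k$ units, where $m_k$ is given and $n_k\ge tm_k$. The setting of Koo and Pashley is $n_k=tm_k$. Let $S_k$ be the covariance matrix of the $Y_i$ in block $k$, with divisor $n_k-1$, and define

$$
S=\frac1{K-1}\sum_k(\bar Y_k-\bar Y)(\bar Y_k-\bar Y)^\top,\qquad
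\Omega=\frac1K\sum_k\Big\{\frac{\operatorname{diag}(S_k)}{m_k}-\frac{S_k}{n_k}\Big\}.
$$

Thus $g^\top Sg$ is the variance of the effect $g$ across blocks.

Fix $\sigma^2>0$ and a positive semidefinite matrix $\Theta$ with $\Theta\mathbf 1=0$. The class $\mathcal P(\Theta,\sigma^2)$ contains all finite populations such that

$$
g^\top Sg\le g^\top\Theta g\quad\text{for all }g\in\mathcal C,\qquad
\frac1K\sum_k\frac{S_k(z,z)}{m_k}\le\sigma^2\quad\text{for all }z.
$$

Treatment means and block main effects are unrestricted.

Let $\theta_1\ge\dots\ge\theta_{T-1}$ be the eigenvalues of $\Theta$ on $\mathcal C$, with orthonormal eigenvectors $g_i$. Put $\Gamma=\Theta+\sigma^2I$. Unless stated otherwise, eigenvalues, traces and inverses refer to matrices regarded as quadratic forms on $\mathcal C$.

### 2.2 Designs and risk

A design selects units one at a time, each at most once, assigns a treatment and records the outcome. Each choice may depend on all earlier outcomes and on external randomization. At the end, treatment $z$ has been given to $m_kx_{kz}$ units of block $k$, where $x_{kz}$ is a nonnegative integer. The block has then used $t_k=\sum_zx_{kz}$ cells. We consider two classes:

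- $\mathcal D_{\rm fix}$ requires $t_k=t$ for all $k$.
- $\mathcal D_{\rm avg}$ requires $t_k\ge1$ for all $k$, and $\mathrm E\sum_kt_k\le Kt$ for every population.

Then $\mathcal D_{\rm fix}\subset\mathcal D_{\rm avg}$, and both classes allow a treatment to be repeated within a block.

A *procedure* is a design together with an arbitrary estimator $\hat\tau(g)$ for each $g$. Its risk on a class $\mathcal P$ is

$$
R=\sup_{\mathcal P}\ \sup_{g\in\mathcal C,\ |g|=1}K\,\mathrm E\{\hat\tau(g)-\tau(g)\}^2.
$$

This is the design-based form of the E-criterion. Let $R_{\rm fix}$ and $R_{\rm avg}$ be the infima of the risk on $\mathcal P(\Theta,\sigma^2)$ over the two classes.

If $tm_k$ units in each block could be divided equally among all $T$ treatments, the usual estimator would have risk $T\sigma^2/t$. We therefore call $T\sigma^2/(tR)$ the *efficiency* of a procedure.

## 3 Estimation in determinantal designs

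### 3.1 A weighted intra-block estimator

For a nonempty set $\omega$ of treatments, let $\mathcal C_\omega$ be the contrasts supported on $\omega$. Let the columns of $Q_\omega$ be an orthonormal basis of $\mathcal C_\omega$. For a symmetric matrix $G$ that is positive definite on $\mathcal C_\omega$, define

$$
G_\omega^-=Q_\omega(Q_\omega^\top GQ_\omega)^{-1}Q_\omega^\top,\qquad
D_G(\omega)=|\omega|\det(Q_\omega^\top GQ_\omega).
$$

If $|\omega|=1$, these are $0$ and $1$.

Consider the two-step randomization of Koo and Pashley. Each subset $\omega$ goes to $Kp(\omega)$ blocks chosen completely at random. Independently in each block $k$, every treatment in the assigned subset $\omega_k$ then receives one random cell. Let $\hat Y_k$ be the vector of observed cell means, with zeros outside $\omega_k$. When the matrix $M$ below is invertible, define

$$
M=\sum_\omega p(\omega)G_\omega^-,\qquad a_\omega=G_\omega^-M^{-1}g,\qquad
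\hat\tau(g)=\frac1K\sum_ka_{\omega_k}^\top\hat Y_k.\tag{1}
$$

For a BIBD and $G=I$, this is the adjusted estimator of Koo and Pashley.

**Proposition 3.1.** *The estimator (1) is unbiased, and*

$$
K\operatorname{var}\hat\tau(g)=\sum_\omega p(\omega)\{(a_\omega-g)^\top S(a_\omega-g)+a_\omega^\top\Omega a_\omega\}.\tag{2}
$$

*If $G=\Gamma$ and the population lies in $\mathcal P(\Theta,\sigma^2)$, then (2) is at most $g^\top(M^{-1}-\Theta)g$. Equality holds when $S=\Theta$ and $\Omega=\sigma^2I$ on $\mathcal C$.*

All proofs are in the Supplementary Material.

### 3.2 Determinantal designs

The *fixed-size* determinantal design for $G$ has

$$p(\omega)\propto D_G(\omega),\qquad|\omega|=t.$$

For $G$ positive definite on $\mathcal C$, the *variable-size* design has

$$p(\omega)\propto\lambda^{-|\omega|}D_G(\omega),\qquad\omega\ne\emptyset,$$

where $\lambda>0$ solves $\operatorname{tr}\{G(G+\lambda I)^{-1}\}=t-1$. The latter distribution is an extended L-ensemble in the sense of Tremblay et al. (2023). Whenever we use it, we assume $n_k\ge Tm_k$, so that every subset is feasible.

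These weights have a geometric meaning. Place the treatments in Euclidean space at squared distances $(e_z-e_u)^\top\Gamma(e_z-e_u)$, where the $e_z$ are coordinate vectors. Two treatments are then far apart when their comparison is allowed to vary greatly across blocks. For subsets of a given size, $D_\Gamma(\omega)$ is proportional to the squared volume of the simplex on $\omega$.

For $1<s<T$, let $v(s)>\sigma^2$ be the unique solution of

$$
\sum_{i=1}^{T-1}\frac{\theta_i+\sigma^2}{\theta_i+v(s)}=s-1,\tag{3}
$$

and set $v(1)=\infty$. Write $\phi_j$ for the $j$th elementary symmetric polynomial, and $\gamma_{-i}$ for a list $\gamma$ with its $i$th entry removed.

**Theorem 3.1.** *Take $G=\Gamma$ and $\gamma_i=\theta_i+\sigma^2$.*

*(i) For the variable-size design, $M^{-1}-\Theta=v(t)I$. The size $|\omega|$ has mean $t$ and variance at most $t-1$.*

*(ii) For the fixed-size design, the eigenvalues of $M^{-1}-\Theta$ are $\sigma^2+\phi_{t-1}(\gamma_{-i})/\phi_{t-2}(\gamma_{-i})$. Their maximum, denoted by $v^{\rm fix}$, is at most $v(t-1)$.*

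Under additivity, a BIBD estimates all normalized contrasts equally well. Part (i) recovers this property of variance balance for every $\Theta$.

## 4 The minimax risk

**Theorem 4.1.** *Let $K\ge2$ and $\varepsilon\ge2\sqrt{(T-1)/(K-1)}$. Every procedure with a design in $\mathcal D_{\rm avg}$ has risk on $\mathcal P(\Theta,\sigma^2)$ satisfying*

$$
R\ \ge\ \frac{v(t)-5\{\theta_1+v(t)\}\,e^{-(K-1)\varepsilon^2/16}}{(1+\varepsilon)^2}.
$$

The reason can be seen from the identity $\operatorname{tr}(\Gamma\Gamma_\omega^-)=|\omega|-1$. It gives $\operatorname{tr}(\Gamma M)=t-1$ for every design in Section 3.1 with mean size $t$. A design can move information from one contrast to another, but it cannot change this weighted total. Equation (3) gives the variance at which all contrasts are estimated equally well. The proof extends the argument to adaptive designs and to nonlinear or biased estimators.

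**Corollary 4.1.** *Fix $T,t,\Theta,\sigma^2$ and let $K\to\infty$. Then*

$$
v(t)\le\liminf R_{\rm fix}\le\limsup R_{\rm fix}\le v^{\rm fix}\le v(t-1).
$$

*If $n_k\ge Tm_k$ for all $k$, then $R_{\rm avg}\to v(t)$. The efficiency corresponding to $v(t)$ is*

$$
\frac{T\sigma^2}{t\,v(t)}=\frac{T(t-1-d)}{t(T-1-d)},\qquad d=\sum_i\frac{\theta_i}{\theta_i+v(t)}.\tag{4}
$$

*The efficiency corresponding to $v^{\rm fix}$ is below (4) by at most $1/t+1/(T-t)$.*

When $\Theta=0$, formula (4) is Yates's efficiency factor. A direction of heterogeneity with $\theta_i$ much larger than $v(t)$ uses up one degree of freedom in every block. A direction with $\theta_i$ much smaller than $v(t)$ uses a fraction of about $\theta_i/v(t)$.

The result also gives a planning rule. To estimate every normalized contrast with mean squared error $v_0/K$, where $v_0>\sigma^2$, solve (3) for $s$ with $v(s)=v_0$. Asymptotically, $t\ge s$ is necessary, and $t\ge s+1$ is sufficient with a fixed-size design.

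## 5 Inference when the heterogeneity is unknown

### 5.1 A two-stage procedure

We now fix $t$, allow $T$ to depend on $K$, and assume $K/(T\log T)\to\infty$. Call $\omega$ *admissible* if $|\omega|=t$ in the fixed-size version, or if $\omega\ne\emptyset$ in the variable-size version. The procedure uses two constants $b,c>0$, but it does not use $\Theta$ or $\sigma^2$.

**Assumption 1.**

*(i) There are numbers $\mu_z$ and $\beta_k$ such that $K^{-1}\sum_k\mathrm E\{\hat Y_k(z)-\mu_z-\beta_k\}^4\le b$ for every $z$. Here $\hat Y_k(z)$ is the mean of $Y_i(z)$ over a random cell of block $k$.*

*(ii) For every admissible $\omega$ and every $a\in\mathcal C_\omega$, $a^\top\Omega a\ge c|a|^2$.*

Part (i) bounds fourth moments after main effects are removed. Part (ii) says that no within-block comparison is free of noise. Neither part restricts the rank of the interaction.

Let $G_0=S+\Omega$ and $\Delta(z,u)=(e_z-e_u)^\top G_0(e_z-e_u)$. The forms $G_0$ and $-\Delta/2$ agree on $\mathcal C$. Up to $O(1/K)$, the number $\Delta(z,u)$ is the variance of the observed difference between $z$ and $u$ in a random block. It lies in $[0,B]$, where $B=8\sqrt b$.

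Let $\mathcal G$ be the set of symmetric matrices $G$ with zero diagonal and entries in $[-B/2,0]$ that satisfy the inequality in Assumption 1(ii) with $G$ in place of $\Omega$. This set is compact and convex, and it contains $-\Delta/2$.

For $\varepsilon>0$ set

$$
J=\lceil\varepsilon^{-3}\rceil,\quad \ell=\lceil\varepsilon^{-3}\log T\rceil,\quad N=\lceil\exp(\varepsilon^{-3})\rceil,\quad K_0=TJ\ell(N+2).
$$

Use the smallest $\varepsilon\in\{1/2,1/3,\dots\}$ for which $K_0\le\varepsilon^3K$. This value exists for large $K$ and tends to zero.

Draw $K_0$ pilot blocks at random and in random order. A *probe* of $(z,u)$ gives a $t$-subset containing $z$ and $u$ to each of the next $J$ pilot blocks. It returns the mean of the $J$ observed differences and their variance, with divisor $J$ and truncated at $B$. A probe of $(z,z)$ returns zeros.

1. Probe each pair $(z,1)$ a total of $\ell$ times. Let $\tilde\mu_z$ be the median of the returned means.
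2. Draw treatments $u_1,\dots,u_\ell$ independently and uniformly. Probe each $(z,u_j)$ once, obtaining a variance $A_{zj}$. Put $\tilde\rho(z,z')=\ell^{-1}\sum_j|A_{zj}-A_{z'j}|$.
3. Scan the treatments in order. Make $z$ a *representative* if its $\tilde\rho$-distance from all earlier representatives exceeds $4\varepsilon$ and fewer than $N$ have been chosen. Let $r(z)$ be the representative nearest to $z$.
4. For each representative $r$ and each $u$, average the variances from $\ell$ probes of $(r,u)$ to obtain $\tilde\Delta(r,u)$. Choose $\hat G\in\mathcal G$ to minimize $\max_zT^{-1}\sum_u|2\hat G(z,u)+\tilde\Delta(r(z),u)|$.

Ties are broken by fixed rules, and unused pilot blocks receive any $t$-subset. The other $K_1=K-K_0$ blocks form the main stage. They receive independent subsets from the determinantal design for $\hat G$. With $\hat M$ and $\hat a_\omega$ defined from that design as in (1), let

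$$
\hat\tau(g)=g^\top\tilde\mu+\frac1{K_1}\sum_{k\text{ main}}\hat a_{\omega_k}^\top(\hat Y_k-\tilde\mu),\qquad
\hat V(g)=g^\top(\hat M^{-1}-\hat G+\bar\sigma^2I)g.\tag{5}
$$

Here $\bar\sigma^2$ is any known upper bound on $\max_zK^{-1}\sum_kS_k(z,z)/m_k$. The value $2\sqrt b$ is always valid. The two versions of the design belong to $\mathcal D_{\rm fix}$ and $\mathcal D_{\rm avg}$, respectively.

### 5.2 Asymptotic normality and optimality

Let $M_0$ be the matrix in (1) for $G_0$ and its determinantal design. Put $V_0(g)=g^\top(M_0^{-1}-S)g$. This is the value of (2) for an experimenter who knows $G_0$.

**Theorem 5.1.** *Fix $t,b,c$ and let $K/(T\log T)\to\infty$. For either version, the estimator in (5) is exactly unbiased. Along any sequence of populations satisfying Assumption 1 and any sequence of unit contrasts,*

$$
\frac{K\operatorname{var}\hat\tau(g)}{V_0(g)}\to1,\qquad
\frac{\sqrt K\{\hat\tau(g)-\tau(g)\}}{\sqrt{V_0(g)}}\xrightarrow{d}\mathcal N(0,1),
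$$

*and*

$$
\hat V(g)=V_0(g)\{1+o_p(1)\}+(\bar\sigma^2-g^\top\Omega g).
$$

*The last term is nonnegative. Hence the interval $\hat\tau(g)\pm z_{\alpha/2}\{\hat V(g)_+/K\}^{1/2}$ has asymptotic coverage at least $1-\alpha$.*

**Theorem 5.2.** *In the same regime, let $\Theta$ and $\sigma^2$ depend on $K$, with $\sigma^2\ge2c$ and $6\{\sigma^2+\Theta(z,z)\}^2\le b$ for all $z$. Consider the risk over those populations in $\mathcal P(\Theta,\sigma^2)$ that satisfy Assumption 1.*

*(i) Every procedure with a design in $\mathcal D_{\rm avg}$ has risk at least $\{1-o(1)\}v(t)$, even if it uses $\Theta$ and $\sigma^2$.*

*(ii) The variable-size two-stage procedure has risk $\{1+o(1)\}v(t)$. The fixed-size procedure has risk at most $\{1+o(1)\}v^{\rm fix}$.*

Thus the variable-size procedure is asymptotically minimax for all these classes at once. A design with $t$ treatments per block needs $K\ge(T-1)/(t-1)$ merely to be connected, so the condition on $K$ exceeds that minimum by little more than a logarithmic factor.

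## 6 BIBD: Illustration and comparisons

When $\Theta=0$, the fixed-size determinantal design is the unreduced BIBD and $v^{\rm fix}=v(t)$. The next result extends this exact optimality to interactions of low rank.

**Corollary 6.1.** *Fix $T,t,\sigma^2$. For $0\le r\le t-2$,*

$$
\sup_{\operatorname{rank}\Theta\le r}\ \limsup_{K\to\infty}R_{\rm fix}
=\sup_{\operatorname{rank}\Theta\le r}v^{\rm fix}
=\sigma^2\,\frac{T-1-r}{t-1-r}.
$$

*For $r\ge t-1$, both suprema are infinite.*

The interactive model studied by Koo and Pashley has rank one. Three treatments per block therefore keep the risk bounded however strong that interaction is. Equal replication cannot give this guarantee.

**Corollary 6.2.** *Fix $T>t\ge3$. Let $\Theta=\theta g_1g_1^\top$, where $g_1$ is the unit contrast between treatment 1 and the average of the others. As $K\to\infty$, every sequence of BIBDs, with any estimators, has*

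$$
\liminf R\ge\frac{T\sigma^2+(T-t)\theta}{t},\qquad\text{whereas}\qquad v^{\rm fix}\le\sigma^2\frac{T-2}{t-2}.
$$

For a numerical illustration, we follow one simulation setting of Koo and Pashley. Take $T=5$, $t=3$, $n_k=15$, within-block variance 100 and constant effects within each block. The interaction is $z\delta_k$, and we give $\delta_k$ variance 20. Then $\sigma^2=20$ and $\theta_1=200$.

With $K=180$, the fixed-size determinantal design uses each of the subsets 123, 234 and 345 nine times. It uses each of 124, 134, 235 and 245 seventeen times, each of 125 and 145 twenty-nine times, and 135 twenty-seven times. Formula (2) gives the following values of $K\operatorname{var}\hat\tau(g)$ for unit contrasts.

| Design and estimator | Linear trend | Treatment 1 vs. 2 |
|---|---|---|
| Unreduced BIBD, adjusted estimator | 90.7 | 113.1 |
| Determinantal design, estimator (1) | 40.0 | 54.6 |

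The comparison changes both the design and the weights. Here $v^{\rm fix}=55.4$ and $v(3)=53.1$, so no procedure can reduce the asymptotic risk by even a further five percent.

## 7 Discussion

For the worst contrast, the cost of incomplete blocking is governed by the spectrum of the block-by-treatment interaction. Some questions remain. First, for exactly $t$ treatments per block and a general $\Theta$, we have located the minimax risk only between $v(t)$ and $v^{\rm fix}$. Second, a researcher interested in a few particular contrasts, or in an average over pairs, may do better with another design. Third, Section 5 is an asymptotic result. Its tuning constants were chosen to simplify the proof and are far too large for practice, so pilots for moderate $K$ need separate study.

---

# Supplementary Material

Section A collects algebraic facts. Section B proves the results in the main text, and Section C proves the lemmas stated in Section B.

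## A Useful expressions

Let $G$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_{T-1}$ on $\mathcal C$, with orthonormal eigenvectors $h_i$. We use the conventions $\phi_0=1$ and $\phi_{-1}=0$.

**Lemma A.1.** *If $G$ is positive definite on every $\mathcal C_\omega$ with $|\omega|=j$, then*

$$
\sum_{|\omega|=j}D_G(\omega)=T\phi_{j-1}(\gamma),\qquad
\sum_{|\omega|=j}D_G(\omega)G_\omega^-=T\sum_i\phi_{j-2}(\gamma_{-i})h_ih_i^\top.
$$

*Proof.* Consider the sum of the $j\times j$ principal minors of the $T\times T$ matrix $G+a\mathbf 1\mathbf 1^\top$. In the minor indexed by $\omega$, pass to the orthonormal basis formed by $\mathbf 1_\omega/\sqrt j$ and $Q_\omega$. The coefficient of $a$ is then seen to be $D_G(\omega)$.

The whole sum is orthogonally invariant. In the basis formed by $\mathbf 1/\sqrt T$ and the $h_i$, its coefficient of $a$ is $T\phi_{j-1}(\gamma)$. This proves the first identity for every symmetric $G$.

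Now differentiate in $G$. The gradient of $D_G(\omega)$ is $D_G(\omega)G_\omega^-$. At a diagonal matrix, the gradient of the sum of principal minors of order $j-1$ is diagonal, with entries $\phi_{j-2}(\gamma_{-i})$. This gives the second identity. ∎

Since $\phi_{t-1}(\gamma)=\phi_{t-1}(\gamma_{-i})+\gamma_i\phi_{t-2}(\gamma_{-i})$, the fixed-size design satisfies

$$
M^{-1}-G=\sum_i\chi_i(G)h_ih_i^\top,\qquad \chi_i(G)=\frac{\phi_{t-1}(\gamma_{-i})}{\phi_{t-2}(\gamma_{-i})}.\tag{S1}
$$

The denominators are positive even if $G$ is indefinite on $\mathcal C$. Indeed, $\phi_{t-1}(\gamma)>0$ by Lemma A.1, and $M$ is positive definite because the spaces $\mathcal C_\omega$ span $\mathcal C$.

For the variable-size design, summing the identities over $j$ with weights $\lambda^{1-j}$ gives

$$
p(\omega)=\frac{\lambda^{1-|\omega|}D_G(\omega)}{T\prod_i(1+\gamma_i/\lambda)},\qquad M=(G+\lambda I)^{-1}.\tag{S2}
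$$

The same sum gives the generating function of $|\omega|-1$. It is that of a sum of independent Bernoulli variables with means $\gamma_i/(\gamma_i+\lambda)$.

**Lemma A.2.** *For $s\ge1$, the ratio $\phi_s/\phi_{s-1}$ has nonnegative partial derivatives wherever it is defined. If $G$ is positive definite on all $\mathcal C_\omega$ with $|\omega|=t$, and $G\preceq G'$ on $\mathcal C$, then $\chi_i(G)\le\chi_i(G')$.*

*Proof.* The numerator of a partial derivative is $\phi_{s-1}^2-\phi_s\phi_{s-2}$, evaluated at the other variables. It is nonnegative by Newton's inequalities, which hold for all real numbers. Along the segment from $G$ to $G'$, the ordered eigenvalues are Lipschitz and nondecreasing, and the denominators in (S1) stay positive. Integrating the derivative proves the second claim. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

We use Theorem 3 of Li and Ding (2017). Suppose $n$ items are divided completely at random into groups of sizes $\nu_j$, and variable $y_j$ is averaged over group $j$. The sum of these averages has variance $\sum_jS^2(y_j)/\nu_j-S^2(\sum_jy_j)/n$, where $S^2$ is the population variance with divisor $n-1$.

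Unbiasedness follows from $\sum p(\omega)a_\omega=g$. Apply the variance formula within blocks, treating unused units as a group with variable zero. The expected variance given the subsets is $K^{-1}\sum p(\omega)a_\omega^\top\Omega a_\omega$. Apply it across blocks to the variables $p(\omega)a_\omega^\top\bar Y_k$. The variance of the conditional mean is $K^{-1}\{\sum p(\omega)a_\omega^\top Sa_\omega-g^\top Sg\}$. Adding these gives (2).

Each $a_\omega-g$ is a contrast, and $\Omega\preceq\sigma^2I$. Hence (2) is at most $\sum p(\omega)a_\omega^\top\Gamma a_\omega-g^\top\Theta g$. The first term equals $g^\top M^{-1}g$, because $\Gamma_\omega^-\Gamma\Gamma_\omega^-=\Gamma_\omega^-$. ∎

### B.2 Proof of Theorem 3.1

By (3), $\lambda=v(t)-\sigma^2$. Part (i) follows from (S2) and the Bernoulli representation. The eigenvalues in (ii) follow from (S1).

The bound in (ii) is trivial for $t=2$. For $t\ge3$, put $y=\gamma_{-i}$ and $L_j=\phi_{t-2}(y_{-j})/\phi_{t-3}(y_{-j})$. Then $L_j$ is the limit of $\phi_{t-1}(y)/\phi_{t-2}(y)$ as $y_j\to\infty$, so $L_j\ge\chi_i$ by Lemma A.2. Euler's identity for the homogeneous polynomial $\phi_{t-2}$ gives

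$$
t-2=\sum_j\frac{y_j\phi_{t-3}(y_{-j})}{\phi_{t-2}(y)}=\sum_j\frac{y_j}{y_j+L_j}\le\sum_{j=1}^{T-1}\frac{\gamma_j}{\gamma_j+\chi_i}.
$$

Comparison with (3) yields $\sigma^2+\chi_i\le v(t-1)$. ∎

### B.3 Proof of Theorem 4.1

Put $\varrho=(1+\varepsilon)^{-2}$. For $a>0$, define a prior on finite populations by

$$
Y_i(z)=\sqrt\varrho\,\{\mu_z+\beta_k+U_k(z)+\epsilon_i\}\qquad\text{for unit $i$ in block }k.\tag{S3}
$$

The variables $\mu_z,\beta_k\sim\mathcal N(0,a)$, $U_k\sim\mathcal N(0,\Theta)$ and $\epsilon_i\sim\mathcal N(0,m_k\sigma^2)$ are independent.

Given a realized allocation, let $\omega_k=\{z:x_{kz}\ge1\}$. On the coordinates $\omega_k$, put $\Sigma_k=\Theta+\sigma^2\operatorname{diag}(1/x_{kz})$. Define $F_k=(\Sigma_k)_{\omega_k}^-$ and $\bar F=K^{-1}\sum_kF_k$.

**Lemma B.1.** *(i) For every allocation, $\operatorname{tr}(\Gamma F_k)\le t_k-1$.*

*(ii) Suppose a class of populations has prior probability at least $1-\eta$ for every $a$, and a procedure has finite risk $R$ on it. Put $q=(1-\sqrt{3\eta})_+^2$. Then, for each $i$, as $a\to\infty$,*

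$$
q\le(\theta_i+R/\varrho)\{\mathrm E(g_i^\top\bar Fg_i)+o(1)\},
$$

*where the expectation is over the prior and the design.*

Write $v=v(t)$. Part (i) and the definition of $\mathcal D_{\rm avg}$ give

$$
\sum_i(\theta_i+\sigma^2)\,\mathrm E(g_i^\top\bar Fg_i)\le t-1=\sum_i\frac{\theta_i+\sigma^2}{\theta_i+v}.
$$

So some index $i$ has $\mathrm E(g_i^\top\bar Fg_i)\le1/(\theta_i+v)$ along a sequence $a\to\infty$. Part (ii) then gives $q(\theta_i+v)\le\theta_i+R/\varrho$. Therefore

$$
R\ge\varrho\{v-2\sqrt{3\eta}\,(\theta_1+v)\}.\tag{S4}
$$

It remains to bound $\eta$ for $\mathcal P(\Theta,\sigma^2)$. On $\mathcal C$, the matrix $S$ is distributed as $\varrho\,\Theta^{1/2}Z^\top Z\Theta^{1/2}/(K-1)$, where $Z$ is a $(K-1)\times(T-1)$ standard Gaussian matrix. By Theorem II.13 of Davidson and Szarek (2001),

$$
\operatorname{pr}(\|Z\|>\sqrt{K-1}+\sqrt{T-1}+x)\le e^{-x^2/2}.
$$

Taking $x=\varepsilon\sqrt{K-1}/2$, the first condition defining the class fails with probability at most $e^{-(K-1)\varepsilon^2/8}$.

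The quantity $\{K^{-1}\sum_kS_k(z,z)/(\varrho m_k\sigma^2)\}^{1/2}$ does not depend on $z$. It is a $K^{-1/2}$-Lipschitz function of standard Gaussian variables, with mean at most one. By Gaussian concentration, the second condition fails with probability at most $e^{-K\varepsilon^2/2}$.

We may thus take $\eta=2e^{-(K-1)\varepsilon^2/8}$ in (S4). The theorem follows because $2\sqrt6<5$. ∎

### B.4 Proof of Corollary 4.1

For the lower bounds, take $\varepsilon=K^{-1/4}$ in Theorem 4.1.

For the upper bounds, round each $Kp(\omega)$ down. Give the leftover blocks a $t$-subset in the fixed-size version and a singleton in the variable-size version. The resulting designs belong to the required classes, and their matrices $M$ converge to the determinantal ones. Now apply Proposition 3.1 and Theorem 3.1.

Put $x=\sigma^2/v(s)<1$ and $d=\sum_i\theta_i/\{\theta_i+v(s)\}$. Equation (3) reads $s-1=d+x(T-1-d)$, which gives (4) at $s=t$. Since $d$ is nondecreasing in $x$ and $d\le s-1$, the derivative of $s$ with respect to $x$ is at least $T-t$ for $s\le t$. Reducing $s$ from $t$ to $t-1$ therefore reduces $Tx/t$ by at most $T/\{t(T-t)\}$. ∎

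### B.5 Proof of Theorem 5.1

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $t,b,c$. For a $T\times T$ matrix define $\|A\|_{\rm row}=\max_zT^{-1}\sum_u|A(z,u)|$.

Adding block effects leaves the procedure unchanged. Adding treatment effects shifts $\hat\tau(g)$ and $\tau(g)$ equally. We may therefore take $\mu_z=\beta_k=0$ in Assumption 1. All entries of $\bar Y$, $S$ and $\Omega$ are then bounded by $C$.

**Lemma B.2.** *Let $\zeta=\|\hat G+\Delta/2\|_{\rm row}$ and $\xi=\max_z|\tilde\mu_z-\bar Y(z)+\bar Y(1)|$. For large $K$, $\mathrm E\zeta\le C\varepsilon$ and $\mathrm E\xi^2\le2\varepsilon^2$.*

**Lemma B.3.** *Let $G,G'\in\mathcal G$. Let $p$ be the determinantal design for $G$, and let $M,M'$ correspond to the determinantal designs for $G,G'$. Put $\delta=\|G-G'\|_{\rm row}$ and $\kappa_\omega=\sum_{z,u\in\omega}|G(z,u)-G'(z,u)|$. Then:*

*(i) For every $z$, $\sum_{\omega\ni z}p(\omega)|\omega|^2\le C/T$ and $\sum_{\omega\ni z}p(\omega)\kappa_\omega\le C\delta/T$.*

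*(ii) $\|M^{-1}\|\le CT$, $\|G-G'\|\le T\delta$ and $\|M^{-1}-M'^{-1}\|\le CT\delta$.*

Apply Lemma B.3 to $\hat G$ and $-\Delta/2$, and write $\hat p$ for the design used. Put $h=\hat M^{-1}g$. Then $|h|\le CT$ and $|\hat a_\omega|^2\le c^{-2}\sum_{z\in\omega}h_z^2$. It follows that

$$
\sum\hat p(\omega)|\omega||\hat a_\omega|^2\le CT,\quad
\sum\hat p(\omega)\kappa_\omega|\hat a_\omega|^2\le CT\zeta,\quad
\sum\hat p(\omega)|\omega|^2|\hat a_\omega|^4\le CT^3.\tag{S5}
$$

*Mean.* Let $\bar Y_{\rm main}$ be the average of $\bar Y_k$ over the main-stage blocks. Since $\sum\hat p(\omega)\hat a_\omega=g$, the mean of $\hat\tau(g)$ given the pilot is $g^\top\bar Y_{\rm main}$. These blocks are a simple random sample. Hence $\hat\tau(g)$ is unbiased, and

$$
\operatorname{var}(g^\top\bar Y_{\rm main})=(K_1^{-1}-K^{-1})g^\top Sg\le C\varepsilon^3T/K.\tag{S6}
$$

*Conditional variance.* Add $\bar Y(1)\mathbf 1$ to $\tilde\mu$, which does not change (5). Let $S^*$ be the main-stage average of $(\bar Y_k-\tilde\mu)(\bar Y_k-\tilde\mu)^\top$, and let $\Omega^*$ be the main-stage version of $\Omega$. The summands in (5) are conditionally independent, so

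$$
K_1\operatorname{var}\{\hat\tau(g)\mid\text{pilot}\}=\sum\hat p(\omega)\hat a_\omega^\top(S^*+\Omega^*)\hat a_\omega-g^\top S^*g.
$$

By Cauchy–Schwarz and Assumption 1(i), removing at most $K_0$ blocks changes averages of first and second moments by $O(\sqrt{K_0/K})$. Thus all entries of $S^*-S$ and $\Omega^*-\Omega$ are $O(\varepsilon+\xi+\xi^2)$.

The first bound in (S5) lets us replace $S^*,\Omega^*$ by $S,\Omega$. Write $S=G_0-\Omega$ in the last term. The second bound in (S5) and Lemma B.3(ii) let us replace $G_0$ by $\hat G$. We obtain

$$
K_1\operatorname{var}\{\hat\tau(g)\mid\text{pilot}\}=g^\top(\hat M^{-1}-\hat G+\Omega)g+O\{T(\varepsilon+\zeta+\xi+\xi^2)\}.\tag{S7}
$$

Lemma B.3(ii) also gives

$$
g^\top(\hat M^{-1}-\hat G+\Omega)g=V_0(g)+O(T\zeta).\tag{S8}
$$

*Size of $V_0$.* For the design and weights based on $G_0$, Cauchy–Schwarz and Lemma B.3(i) give

$$
1=\Big(\sum p(\omega)g^\top a_\omega\Big)^2\le\Big(\sum p(\omega)\sum_{z\in\omega}g_z^2\Big)\sum p(\omega)|a_\omega|^2\le\frac CT\sum p(\omega)|a_\omega|^2.
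$$

Since $V_0(g)$ equals the right side of (2), Assumption 1(ii) yields $V_0(g)\ge T/C$. Lemma B.2 and (S6)–(S8) now prove the claims about $\operatorname{var}\hat\tau(g)$ and $\hat V(g)$. The extra term in $\hat V(g)$ is nonnegative because $\Omega\preceq\bar\sigma^2I$.

*Normality.* By the third bound in (S5), the conditional fourth moments of the variables $\hat a_{\omega_k}^\top(\hat Y_k-\tilde\mu)$ sum to at most $CKT^3(1+\xi^4)$. Their conditional variances sum to at least $KT/C$ with probability tending to one. The Lyapunov ratio is therefore $O_p(T/K)=o_p(1)$. Lyapunov's theorem, applied given the pilot, together with (S6)–(S8), gives the normal limit. The coverage statement follows. ∎

### B.6 Proof of Theorem 5.2

For (i), use the prior (S3) with $\varepsilon=(T/K)^{1/4}$. We check that Assumption 1 holds with prior probability tending to one, uniformly in $a$.

On $\mathcal C$, the matrix $\Omega$ is a scalar multiple of $I$, and the scalar is $\sigma^2\{1+o_p(1)\}$. This gives Assumption 1(ii). For Assumption 1(i), center at $\sqrt\varrho(\mu_z+\beta_k)$. For each $z$, the $K$ summands are independent under the prior. They have means at most $3\{\Theta(z,z)+\sigma^2\}^2\le b/2$ and variances at most $C$. Chebyshev's inequality and a union bound give failure probability $O(T/K)$.

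Hence (S4) holds with $\eta\to0$. Also $\theta_1\le\operatorname{tr}\Theta\le CT$, while (4) gives $v(t)\ge\sigma^2(T-1)/(t-1)$. This proves (i).

For (ii), every population in the class has $G_0\preceq\Gamma$ on $\mathcal C$ and $\Omega\preceq\sigma^2I$. In the variable-size version, (S2) gives $V_0(g)=\lambda_0+g^\top\Omega g$, where $\lambda_0$ is the parameter for $G_0$. That parameter is increasing in the eigenvalues, so $V_0(g)\le v(t)$. In the fixed-size version, (S1) and Lemma A.2 give $V_0(g)\le v^{\rm fix}$.

Theorem 5.1 holds along every sequence, so its variance approximation is uniform over the class and over unit contrasts. Together with (i), this proves (ii). ∎

### B.7 Proofs of Corollaries 6.1 and 6.2

Suppose $\operatorname{rank}\Theta\le r\le t-2$. At most $r$ of the $T-2$ entries of $\gamma_{-i}$ exceed $\sigma^2$. Send $r$ entries, including these, to infinity. Lemma A.2 gives

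$$
\chi_i(\Gamma)\le\sigma^2\binom{T-2-r}{t-1-r}\Big/\binom{T-2-r}{t-2-r}=\sigma^2\frac{T-t}{t-1-r}.
$$

Hence $v(t)\le v^{\rm fix}\le\sigma^2(T-1-r)/(t-1-r)$. As $\theta_1,\dots,\theta_r\to\infty$, we have $d\to r$, so $v(t)$ approaches this bound by (4).

If instead $t-1$ eigenvalues tend to infinity and $v(t)$ stays bounded, the corresponding terms in (3) sum to $t-1+o(1)$. The other terms sum to at least $(T-t)\sigma^2/v(t)$, which contradicts (3). Corollary 6.1 now follows from Corollary 4.1.

For Corollary 6.2, note that $F_k=\Gamma_{\omega_k}^-$ in a BIBD. If $1\notin\omega_k$, then $g_1$ is constant on $\omega_k$, so $g_1^\top F_kg_1=0$. Otherwise $g_1^\top F_kg_1\le g_1^\top\Gamma^{-1}g_1=1/(\theta+\sigma^2)$. Treatment 1 occurs in a fraction $t/T$ of the blocks. Lemma B.1(ii), with $q,\varrho\to1$ as in Section B.4, gives $\liminf(\theta+R)\ge T(\theta+\sigma^2)/t$. The bound on $v^{\rm fix}$ is the case $r=1$ above. ∎

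## C Proofs of lemmas

### C.1 Proof of Lemma B.1

In this proof, inverses are ordinary matrix inverses, padded with zeros outside $\omega_k$ where needed.

(i) We have $F_k\preceq\Sigma_k^{-1}\preceq\operatorname{diag}(x_{kz})/\sigma^2$ and $\operatorname{tr}(\Sigma_kF_k)=|\omega_k|-1$. Therefore

$$
\operatorname{tr}(\Gamma F_k)=|\omega_k|-1+\sigma^2\sum_{z\in\omega_k}\Big(1-\frac1{x_{kz}}\Big)F_k(z,z)\le|\omega_k|-1+\sum_{z\in\omega_k}(x_{kz}-1)=t_k-1.
$$

(ii) Divide outcomes and estimators by $\sqrt\varrho$. Write $g=g_i$ and $\theta=\theta_i$. The estimand is $g^\top(\mu+K^{-1}\sum_kU_k)$.

The probabilities of the design's choices depend only on observed outcomes, so they cancel in Bayes's formula. The posterior is thus the Gaussian posterior for the realized allocation regarded as fixed. Deviations of outcomes from their block-by-treatment means are independent of those means and of the estimand, so we may discard them.

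Let $y_k$ be the vector of these means in block $k$. Put $F_k^a=(\Sigma_k+a\mathbf 1\mathbf 1^\top)^{-1}$, with average $\bar F^a$. Given $\mu$ and the data, the $U_k$ are independent, with means $\Theta F_k^a(y_k-\mu)$ and covariances $\Theta-\Theta F_k^a\Theta$. Given the data, $\mu$ has covariance $(K\bar F^a+I/a)^{-1}$.

Let $V/K$ be the posterior variance of the estimand. With $f_a=g^\top\bar F^ag$ and $w=g-\theta\bar F^ag$, the law of total variance and Cauchy–Schwarz give

$$
V=\theta-\theta^2f_a+w^\top\Big(\bar F^a+\frac I{aK}\Big)^{-1}w\ \ge\ \theta-\theta^2f_a+\frac{(1-\theta f_a)^2}{f_a+1/(aK)}.
$$

As $a\to\infty$, $F_k^a\to F_k$. The right side tends to $1/f-\theta$, where $f=g^\top\bar Fg$ and $1/0=\infty$. There are finitely many allocations, so uniformly over them

$$
(\theta+V)^{-1}\le g^\top\bar Fg+o(1).\tag{S9}
$$

Let $X=\sqrt K\{\hat\tau(g)-\tau(g)\}$. Let $\mathcal E$ be the event that the population belongs to the class, and put $\pi=\operatorname{pr}(\mathcal E^c\mid\text{data})$. Given the data, $X$ is Gaussian with variance $V$, so its fourth moment is at most three times its squared second moment. By Cauchy–Schwarz,

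$$
\mathrm E(X^21_{\mathcal E}\mid\text{data})\ge\psi V,\qquad\psi=(1-\sqrt{3\pi})_+.
$$

Thus $\mathrm E(\psi V)\le R/\varrho$. Jensen's inequality gives $\mathrm E\psi\ge\sqrt q$. Finally,

$$
q\le(\mathrm E\psi)^2\le\mathrm E\{\psi(\theta+V)\}\ \mathrm E\{\psi/(\theta+V)\}\le(\theta+R/\varrho)\,\mathrm E(\theta+V)^{-1},
$$

and (S9) completes the proof. ∎

### C.2 Proof of Lemma B.2

*One probe.* Given the past, a probe uses a simple random sample of the remaining blocks. The averages of the observed differences and of their squares each have bias $O(\sqrt{K_0/K})$ and variance $O(1/J)$. Hence the returned mean has conditional mean squared error at most $C\varepsilon^3$. The returned variance has conditional mean absolute error at most $C\varepsilon^{3/2}$ as an estimator of $\Delta(z,u)$. For small $\varepsilon$, this is at most $\varepsilon/2$. Truncation cannot increase the error.

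*The medians.* If a median errs by more than $x$, at least $\ell/2$ of its probes do. For $x\ge\varepsilon$ and small $\varepsilon$, it follows that

$$
\operatorname{pr}(\xi>x)\le T2^\ell(C\varepsilon^3/x^2)^{\ell/2}\le Te^{-\ell}(\varepsilon/x)^\ell\le(\varepsilon/x)^4.
$$

Integration gives $\mathrm E\xi^2\le2\varepsilon^2$.

*The number of distinct rows.* Put $\rho(z,z')=T^{-1}\sum_u|\Delta(z,u)-\Delta(z',u)|$. We claim that, for small $\varepsilon$, any set of treatments at pairwise $\rho$-distances above $\varepsilon$ has fewer than $N$ members.

Let $W=K^{-1}\sum_kS_k/n_k$. Both $S$ and $W$ are positive semidefinite with bounded diagonals, since $n_k\ge2m_k$ implies $W(z,z)\le\Omega(z,z)$. For $z\ne u$,

$$
\Delta(z,u)=G_0(z,z)+G_0(u,u)-2S(z,u)+2W(z,u).
$$

So $\Delta(z,u)=x_z^\top y_u$ off the diagonal, for vectors of length at most $C$. Let $L$ have rows $y_u^\top/\sqrt T$. Its Frobenius norm is at most $C$, and

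$$
\rho(z,z')\le|Lx_z-Lx_{z'}|+C/T.
$$

If $T\le2C/\varepsilon$, the claim is immediate. Otherwise the points $Lx_z$ for the given set are $\varepsilon/2$-separated. Only $O(\varepsilon^{-2})$ singular values of $L$ exceed $\varepsilon/(8C)$. Projecting onto their left singular vectors moves each point by at most $\varepsilon/8$. The projected points are $\varepsilon/4$-separated and lie in a bounded ball of dimension $O(\varepsilon^{-2})$. A volume comparison bounds their number by $(C/\varepsilon)^{C/\varepsilon^2}<N$.

*The fitted matrix.* Consider the following events.

- For each $z,z'$, the average of $|\Delta(z,u_j)-\Delta(z',u_j)|$ over $j$ is within $\varepsilon$ of $\rho(z,z')$.
- For each $z$, $\ell^{-1}\sum_j|A_{zj}-\Delta(z,u_j)|\le\varepsilon$.
- For each representative $r$ and each $u$, $|\tilde\Delta(r,u)-\Delta(r,u)|\le\varepsilon$.

There are at most $3T^2$ conditions. By the Hoeffding and Azuma inequalities, each fails with probability at most $2e^{-\ell\varepsilon^2/C}$. For small $\varepsilon$, all hold with probability at least $1-\varepsilon$.

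When they hold, $|\tilde\rho-\rho|\le3\varepsilon$. The representatives are then more than $\varepsilon$ apart in $\rho$, so the cap $N$ is never reached. It follows that $\rho(z,r(z))\le7\varepsilon$ for all $z$. The feasible matrix $-\Delta/2$ thus has objective value at most $8\varepsilon$ in Step 4, and so does $\hat G$. The triangle inequality gives $\zeta\le8\varepsilon$. Since always $\zeta\le B$, we obtain $\mathrm E\zeta\le C\varepsilon$. ∎

### C.3 Proof of Lemma B.3

For $G\in\mathcal G$, the eigenvalues on an admissible $\mathcal C_\omega$ are at least $c$, and their average is at most $B/2$. Hence

$$
c^{|\omega|-1}\le D_G(\omega)\le|\omega|(B/2)^{|\omega|-1}.
$$

In the fixed-size version, $p$ is therefore within a constant factor of the uniform distribution. In the variable-size version, the equation for $\lambda$ gives

$$
\frac{c(T-t)}{t-1}\le\lambda\le\frac{\operatorname{tr}G}{t-1},
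$$

so $T/C\le\lambda\le CT$. Using (S2) in the latter case, both versions satisfy $p(\omega)|\omega|^2\le(C/T)^{|\omega|}$.

(i) The sum of $(C/T)^{|\omega|}$ over sets containing $j\le3$ specified treatments is at most $(C/T)^j(1+C/T)^T=O(T^{-j})$. The case $j=1$ is the first claim. For the second, pairs that include $z$ contribute $O(T^{-2}\cdot T\delta)$, and the other pairs contribute $O(T^{-3}\cdot T^2\delta)$.

(ii) The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|G-G'\|\le T\delta$.

In the fixed-size version, $G_\omega^-\succeq Q_\omega Q_\omega^\top/C$. The uniform average of $Q_\omega Q_\omega^\top$ is $(t-1)/(T-1)$ times the identity on $\mathcal C$. Thus $\|M^{-1}\|\le CT$.

Replacing $G$ by $G'$ changes both $D_G(\omega)$ and $D_G(\omega)G_\omega^-$ by at most $C\kappa_\omega$ in norm. The second change lies between $\pm C\kappa_\omega\sum_{z\in\omega}e_ze_z^\top$ in the positive semidefinite order. The bounds in (i) also hold for the uniform distribution, so the uniform averages of the two quantities change by $O(\delta)$ and $O(\delta/T)$. These averages are of order $1$ and $O(1/T)$, and $M$ is the second divided by the first. Hence $\|M-M'\|\le C\delta/T$, which gives $\|M^{-1}-M'^{-1}\|\le CT\delta$.

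In the variable-size version, $M^{-1}=G+\lambda I$ has norm at most $CT$. It suffices to show $|\lambda-\lambda'|\le CT\delta$, where $\lambda'$ is the parameter for $G'$. Put $P=G(G+\lambda I)^{-1}$ and $P'=G'(G'+\lambda I)^{-1}$. Both lie between $0$ and $I$ and have trace at most $C$.

Since $G$ and $G'$ have zero diagonals, $|\operatorname{tr}(G'-G)|=|\mathbf 1^\top(G'-G)\mathbf 1|/T\le T\delta$. Therefore

$$
\operatorname{tr}P'-\operatorname{tr}P=\lambda^{-1}\operatorname{tr}\{(I-P)(G'-G)(I-P')\}=O(\delta).
$$

For $x$ between $\lambda$ and $\lambda'$, the derivative of $\operatorname{tr}\{G'(G'+xI)^{-1}\}$ has magnitude at least $(T-1)c/(CT)^2$. This function equals $t-1$ at $\lambda'$ and $t-1+O(\delta)$ at $\lambda$. It follows that $|\lambda-\lambda'|\le CT\delta$. ∎
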